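\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{defin}{Definition}
\newtheorem{lem}[defin]{Lemma}
\newtheorem{thm}[defin]{Theorem}

\newcommand{\+}[1]{\mathbf{#1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\Pa}{\mathrm{Pa}^{*}}
\newcommand{\Ch}{\mathrm{Ch}^{*}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rcon}{\rho_{\mathrm{con}}}
\newcommand{\rcert}{\rho_{\mathrm{cert}}}
\newcommand{\rinv}{\rho_{\mathrm{inv}}}

\title{The Limits of Identification Invariant Clustering\\ in Random Causal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering simplifies a causal graph, and it is most useful when it leaves the identifiability of causal effects unchanged. Conduits are a recent class of clusters that can be listed in polynomial time. We determine how much a broader class could gain in a random graph with $n$ vertices, edge probability $p=n^{-\alpha+o(1)}$, $0\le\alpha<1$, and $\mu$ latent confounders on average. Conduits that pass the known invariance tests remove almost all vertices when $\mu\ll np/\log n$, and almost none when $\mu\gg np/\log n$. For $\alpha<1/2$, we prove that universally identification invariant clusters of every kind fail at the same threshold, however they are found. For $\alpha>1/2$, they fail at $\mu\asymp1/p$, where nonidentifiable effects first appear. For dense graphs we find the exact reduction at the threshold. Finally, the smallest interior conduit is larger than the smallest interior coherent cluster by the asymptotic factor $(2+\alpha)/(2-\alpha)$.
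\end{abstract}

\section{Introduction}

A causal graph with many variables becomes easier to read and analyze when groups of variables are replaced by single vertices. This can lose information. An effect that is identifiable in an acyclic clustered graph is identifiable in the original graph \citep{anand}, but the converse may fail. A cluster for which the converse holds for all effects among the remaining variables is called \emph{universally identification invariant}. The usefulness of clustering depends on how much of a graph such clusters can cover.

Several classes of clusters have been proposed for this purpose. \citet{thk} introduced transit clusters. \citet{nykanen} generalized them to \emph{coherent} clusters and gave three sufficient conditions for invariance. A requirement related to coherence had been studied for workflows by \citet{biton}. \citet{tabell} singled out the coherent clusters called \emph{conduits} and showed how to list them in polynomial time. They timed their algorithm on random graphs, and they measured the size reduction on benchmark networks with randomly added confounders. Conduits reduced these networks far more than transit clusters did, and the reduction declined as confounders were added.

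However, these results do not say what causes the decline. Conduits form a polynomial-size family among exponentially many vertex sets. Coherence is not necessary for invariance, and neither are the three sufficient conditions. Lifting any of these restrictions might give a much better method. We know of no earlier bound, for a random model of causal graphs, that applies to all invariant clusters.

We prove such bounds for the model that combines the two kinds of randomness used by \citet{tabell}. Unless the graph is quite sparse, no invariant clustering tolerates a larger order of confounding than conduits do. In sparser graphs other clusters do better, but only until the graph has nonidentifiable effects. We also determine the smallest sizes of conduits and of coherent clusters, which shows exactly how much finer a clustering can be when only coherence is required.

The directed part of the model is the random graph of \citet{barak}, surveyed by \citet{foss}. Its reachability relation was studied by \citet{simon} and \citet{pittel}. Our basic estimates use the familiar description of a set of descendants as a birth process, and we prove them in the form that we need.

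\section{Notation and Definitions}

Sets are written in bold. A causal graph $\cG$ has observed vertices $\+V$, directed edges that form no cycle, and bidirected edges. Each bidirected edge stands for a latent confounder with two children. The ancestors $\An(\+A)$ and descendants $\De(\+A)$ include $\+A$, whereas the parents $\Pa(\+A)$ and children $\Ch(\+A)$ exclude it. An effect $P(\+y\mid\Do(\+x))$ is \emph{identifiable} if it agrees in any two structural causal models for $\cG$ that have the same positive observed distribution.

The \emph{c-component} $\+K(v)$ consists of $v$ and the vertices joined to it by bidirected paths. A vertex is \emph{unconfounded} if $\+K(v)=\{v\}$. We call a c-component with exactly two vertices a \emph{link}, and we call a directed edge \emph{inner} if both ends lie in the same c-component.

Clustering $\+T\subseteq\+V$ replaces it by one vertex $T$, which inherits the directed and bidirected edges between $\+T$ and $\+V\setminus\+T$. The resulting graph $\cG'$ is acyclic exactly when $\+T$ is \emph{convex}, that is, when no directed path leaves $\+T$ and returns to it.

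\begin{defin}[Invariant cluster]
A convex set $\+T$ is universally identification invariant, or briefly \emph{invariant}, if for all disjoint $\+X,\+Y\subseteq\+V\setminus\+T$ the effect $P(\+y\mid\Do(\+x))$ is identifiable in both $\cG$ and $\cG'$ or in neither.
\end{defin}

The parents of $\+T$ are the observed vertices outside $\+T$ that have a child in $\+T$, together with the confounders that have exactly one child in $\+T$. The set $\+T$ is \emph{plain} if all its parents are observed. A directed path goes \emph{through} $\+T$ if it has intermediate vertices and all of them lie in $\+T$.

\begin{defin}[Coherent and certified clusters]
A set $\+T$ is \emph{coherent} if each of its parents has a directed path through $\+T$ to each of its children. A coherent set is \emph{certified} if it is plain, c-coherent or c-isolated in the sense of \citet{nykanen}.
\end{defin}

Coherent sets are convex, and certified sets are invariant \citep[Lemma 15 and Theorems 19, 21 and 23]{nykanen}. We need only one fact about c-coherence and c-isolation. Both definitions require a vertex of $\+T$ that is a child of every parent of $\+T$. We call such a vertex a \emph{hub}.

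\begin{defin}[Conduit; \citealp{tabell}]
Counting confounders as vertices, let $\+Z_1=\{z\}$ and $\+Z_{k+1}=\+Z_k\cup\Ch(\Pa(\+Z_k))$, and let $\+W_1=\{w\}$ and $\+W_{\ell+1}=\+W_\ell\cup\Pa(\Ch(\+W_\ell))$. A \emph{conduit} is a non-empty coherent set that consists of the observed vertices of $\De(\+Z_k)\cap\An(\+W_\ell)$, of $\De(\+Z_k)$ or of $\An(\+W_\ell)$, for some $z,w,k,\ell$.
\end{defin}

\begin{defin}[Random causal graph]
The graph $\cG(n,p,q)$ has $\+V=\{1,\dots,n\}$. For each $u<v$, the edge $u\to v$ is present with probability $p$ and the edge $u\leftrightarrow v$ with probability $q$, all independently.
\end{defin}

Throughout, $n\to\infty$ and
\[
p=n^{-\alpha+o(1)}\ \text{ for a fixed }\alpha\in[0,1),\qquad \limsup p<1,\qquad \limsup nq<1 .
\]
We write
\[
\theta=-\log(1-p),\qquad \Lambda=\frac{\log n}{\theta},\qquad \mu=\binom n2q,\qquad \lambda=nq\Lambda .
\]
Thus $\mu$ is the expected number of confounders. The unit of length $\Lambda$ satisfies $(1-p)^{x\Lambda}=n^{-x}$ and $\Lambda\asymp(\log n)/p=n^{\alpha+o(1)}$. It follows that $\lambda\asymp\mu/(np/\log n)$. Intervals are sets of integers, and we omit rounding because $\Lambda\to\infty$. An event holds \emph{with high probability} (whp) if its probability tends to one.

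\section{Limits of Clustering}

A class of clusters could improve on conduits in at least three ways:
\begin{enumerate}
\item \emph{Tolerance of confounding:} It could remain useful in graphs with more confounders.
\item \emph{Amount of reduction:} It could remove more vertices from the same graph.
\item \emph{Resolution:} It could offer smaller clusters, so that less detail is hidden in each vertex.
\end{enumerate}
We give one theorem for each.

\subsection{Size Reduction}

We follow the protocol of \citet{tabell}. The leaves serve as responses, and a fixed positive number of uniformly random non-leaves serve as treatments. All other observed vertices form the restriction set $\+R$. One selects pairwise disjoint clusters in $\+R$, each tested in the original graph, and the relative reduction is $\frac1n\sum_{\+T}(|\+T|-1)$. Let
\[
\rcon\le\rcert\le\rinv
\]
be the largest relative reductions obtainable with certified conduits, with certified clusters, and with arbitrary invariant clusters.

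\begin{thm}[Confounding thresholds]\label{thm_main}
The following limits hold in probability in $\cG(n,p,q)$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\lambda\to0$, then $\rcon\to1$.
\item If $\lambda\to\infty$, then $\rcert\to0$.
\item If $\mu p\to0$, then $\rinv\to1$, and whp every causal effect is identifiable.
\item Suppose that $\lambda\to\infty$ and $\mu p\to\infty$. If $\alpha=1/2$, suppose also that $\mu\ge n^{1/2+\delta}$ for a fixed $\delta>0$. Then $\rinv\to0$.
\end{enumerate}
\end{thm}

The threshold for certified conduits is therefore $\mu\asymp np/\log n$. For $\alpha\ne1/2$, the threshold for all invariant clusters is
\[
\mu\asymp\max\left\{\frac{np}{\log n},\ \frac1p\right\}.
\]
The two coincide when $\alpha<1/2$. Part (iv) is the main result, since it assumes neither coherence nor an efficient algorithm. The proof is in Appendix~\ref{app_main}.

For dense graphs we can also describe the transition itself.

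\begin{thm}[Reduction at the threshold]\label{thm_crit}
If $\alpha=0$ and $\lambda\to\lambda_0\in(0,\infty)$, then both $\rcon$ and $\rcert$ converge in probability to $(1+2\lambda_0)e^{-2\lambda_0}$.
\end{thm}

In this regime, searching all vertex sets for certified clusters gains only $o(n)$ vertices over searching the conduits. The proof is in Appendix~\ref{app_crit}.

\subsection{Smallest Clusters}

Every initial segment of $\+V$ has no observed parents, and every final segment has no children. To exclude these trivial cases, fix $\eta\in(0,1/2)$ and call a set \emph{interior} if it has at least two vertices and lies in $(\eta n,(1-\eta)n]$.

\begin{thm}[Resolution]\label{thm_size}
In $\cG(n,p,0)$, whp the smallest interior coherent cluster has $(2-\alpha+o(1))\Lambda$ vertices, and the smallest interior conduit has $(2+\alpha+o(1))\Lambda$ vertices. The lower bound for coherent clusters also holds for $q>0$.
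\end{thm}

Conduits thus have asymptotically optimal resolution in dense graphs, and they lose a factor that approaches three as $\alpha\to1$. The proof, in Appendix~\ref{app_size}, constructs the smaller coherent clusters in polynomial time. It starts with an interval and adds a few vertices for each poorly connected parent or child. This is the alteration idea used for dominating sets \citep[Chapter 1]{alon}.

\section{Demonstrations}

We first illustrate the proof of Theorem~\ref{thm_main}(iv), and then evaluate the theorems for specific parameters.

\subsection{Two Ways to Lose Identifiability}

Similar small examples appear in \citet{tabell} and \citet{nykanen}.
\begin{itemize}
\item Take the edges $v\leftrightarrow u$, $v\to u'$, $u\to c$ and $u'\to c$. The effect of $v$ on $c$ is identifiable. Clustering $\{u,u'\}$ produces both $v\to T$ and $v\leftrightarrow T$, and the effect becomes nonidentifiable.
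\item Take the edges $x\to b$, $x\leftrightarrow b$, $b\to t$ and $t'\to c$. The effect of $x$ on $c$ is identifiable. Clustering $\{t,t'\}$ makes $b$ an ancestor of $c$, and the effect becomes nonidentifiable.
\end{itemize}
Above the threshold, a cluster at a typical location cannot avoid both patterns. Pairs like $(u,u')$ are so common that a cluster avoiding them must have a child with very few ancestors in the cluster. For such a child, some distant pair like $(x,b)$ reaches the cluster while bypassing all of these ancestors.

\subsection{Specific Edge Probabilities}

Table~\ref{tab} gives three examples. \citet{tabell} use $p=0.4$ in one experiment and $q=s/n$ with $s\in\{0.1,0.2\}$ in another. For any fixed $s\in(0,1)$, Theorem~\ref{thm_main}(iv) gives $\rinv\to0$ for every $\alpha\in[0,1)$. For $p=0.4$, Theorem~\ref{thm_crit} shows that the limiting reduction by certified conduits is one half at $s\approx0.43/\log n$. These statements are asymptotic and make no prediction for the benchmark networks.

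\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{\textbf{Threshold for $\mu$}}&\multicolumn{2}{c}{\textbf{Smallest interior cluster}}\\
$p$&Certified conduits&All invariant clusters&Conduit&Coherent\\
\midrule
$0.4$&$n/\log n$&$n/\log n$&$3.92\log n$&$3.92\log n$\\[2pt]
$n^{-1/3}$&$n^{2/3}/\log n$&$n^{2/3}/\log n$&$\frac73n^{1/3}\log n$&$\frac53n^{1/3}\log n$\\[2pt]
$n^{-2/3}$&$n^{1/3}/\log n$&$n^{2/3}$&$\frac83n^{2/3}\log n$&$\frac43n^{2/3}\log n$\\
\bottomrule
\end{tabular}
\caption{Orders of the thresholds in Theorem~\ref{thm_main} and asymptotic sizes in Theorem~\ref{thm_size}.}\label{tab}
\end{table}

\section{Conclusion}

We compared conduits with all invariant clusters in random causal graphs. For $\alpha<1/2$, the order of confounding at which conduits fail is forced by universal invariance itself. For $\alpha>1/2$, other clusters last until $\mu\asymp1/p$. Coherent clusters improve the resolution of conduits by exactly the factor $(2+\alpha)/(2-\alpha)$.

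The results do not cover graphs of bounded average degree, and they do not determine $\rinv$ throughout the corner $\alpha=1/2$, $\mu=n^{1/2+o(1)}$. They also leave two ways around the threshold: requiring invariance only for a specified family of effects, and searching for further clusters in an already clustered graph.

\appendix

\section{Identifiability}

An effect $P(\+y\mid\Do(\+x))$ is identifiable if and only if it has no hedge (\citealp{sp}; \citealp[Proposition 1]{shpitser}). A c-forest is a subgraph that is connected by its bidirected edges and in which each vertex has at most one child. Its roots are its vertices without a child in the subgraph. A hedge is a pair of c-forests $\mathcal F'\subseteq\mathcal F$ with the same roots, such that $\mathcal F$ meets $\+X$, $\mathcal F'$ does not, and every root is an ancestor of $\+Y$ after the edges into $\+X$ are removed. We record two standard consequences.

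\begin{lem}\label{lem_id}
Let $\+D$ be the set of observed ancestors of $\+Y$ after deleting $\+X$.
\begin{enumerate}[label=\rm(\alph*)]
\item If no inner edge goes from $\+X$ to $\+D$, then $P(\+y\mid\Do(\+x))$ is identifiable.
\item Suppose that some $x\in\+X$ has a child $b$ and a bidirected path to $b$, and that all vertices of this path except $x$ lie in $\+D$. Then the effect is not identifiable.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The roots of a hedge lie in $\+D$. Follow a directed path in $\mathcal F$ from $\+X$ to a root. The edge that leaves its last vertex in $\+X$ is inner and enters $\+D$.

(b) Let $\mathcal F$ be the bidirected path together with the edge $x\to b$, and obtain $\mathcal F'$ by deleting $x$. This is a hedge.
\end{proof}

\section{Properties of Random Causal Graphs}

Reversing the order of the vertices and all directed edges preserves the distribution of the graph. Each statement in this appendix therefore has a \emph{mirror image}. Estimates for fixed vertices are uniform in the choice of those vertices. From now on, ancestors and descendants are observed vertices.

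For an interval $\+J$ and a vertex $v<\min\+J$, let $\+N(v,\+J)$ be the set of vertices of $\+J$ that $v$ reaches by a directed path in $\{v\}\cup\+J$.

\begin{lem}[Growth]\label{lem_growth}
If $|\+J|=h$ and $r\ge1$ is an integer, then
\[
\Pr(|\+N(v,\+J)|<r)\le re^{-\theta(h-r)},\qquad
\Pr(|\+N(v,\+J)|\ge r)\le\exp(-re^{-\theta h}).
\]
\end{lem}

\begin{proof}
Scan $\+J$ in increasing order, extending it indefinitely. After $j-1$ vertices have been reached, each new vertex is reached with probability $1-e^{-\theta j}$. The waiting times are thus distributed as $\lceil\xi_j/(\theta j)\rceil$, where the $\xi_j$ are independent standard exponential variables. The $r$-th vertex is reached at a time between $M/\theta$ and $M/\theta+r$, where $M=\sum_{j\le r}\xi_j/j$. The variable $M$ is distributed as the maximum of $r$ independent standard exponential variables \citep{renyi}. Hence $\Pr(M>x)\le re^{-x}$ and $\Pr(M\le x)\le\exp(-re^{-x})$.
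\end{proof}

Taking $r=\eps\Lambda$ for a fixed $\eps>0$ gives
\begin{equation}\label{eq_start}
\Pr\bigl(v\text{ has fewer than }\eps\Lambda\text{ descendants in }(v,v+(\alpha+2\eps)\Lambda]\bigr)\le n^{-\eps+o(1)} .
\end{equation}

\begin{lem}[Reachability]\label{lem_reach}
For fixed $\eps>0$, the following hold whp.
\begin{enumerate}[label=\rm(\alph*)]
\item $|\+N(v,\+J)|\le4e^{\theta|\+J|}\log n$ for all $v$ and $\+J$.
\item If $\+A$ and $\+B$ lie in an interval of length $20\Lambda$, $\max\+A<\min\+B$ and $|\+A|,|\+B|\ge\eps\Lambda$, then there is an edge from $\+A$ to $\+B$.
\item $u\in\An(v)$ whenever $v-u\ge5\Lambda$. Hence every convex set $\+T$ contains $[\min\+T+5\Lambda,\max\+T-5\Lambda]$, and all leaves exceed $n-5\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) There are at most $n^3$ choices, and each fails with probability at most $n^{-4}$ by Lemma~\ref{lem_growth}.

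(b) There are at most $n3^{20\Lambda}$ choices, and each fails with probability at most $e^{-\theta\eps^2\Lambda^2}=n^{-\eps^2\Lambda}$.

(c) With $h=2.4\Lambda$ and $r=\Lambda/10$, the first bound of Lemma~\ref{lem_growth} is at most $n^{-1.3}$. So whp, for all $u,v$ with $5\Lambda\le v-u\le15\Lambda$, there are $\Lambda/10$ descendants of $u$ in $(u,u+h]$ and $\Lambda/10$ ancestors of $v$ in $[v-h,v)$. Part (b) with $\eps=1/10$ joins these sets. Larger distances follow by transitivity.
\end{proof}

\begin{lem}[c-components]\label{lem_comp}\
\begin{enumerate}[label=\rm(\alph*)]
\item $\E|\+K(v)|^2=O(1)$, and whp every c-component has $O(\log n)$ vertices.
\item Let $\+S,\+S'$ be fixed disjoint sets and $\nu=|\+S||\+S'|q$. With probability $1-O(1/\nu+q)$, at least $\nu/20$ links join $\+S$ to $\+S'$.
\item Whp at least a quarter of a fixed set of $\Omega(n)$ vertices is unconfounded.
\end{enumerate}
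\end{lem}

\begin{proof}
Exploring $\+K(v)$ gives $\Pr(|\+K(v)|>k)\le\Pr(\mathrm{Bin}(kn,q)\ge k)=e^{-\Omega(k)}$, which proves (a).

For (b), the number $N$ of links has mean $\nu(1-q)^{2n-4}\ge\nu/10$. Two overlapping pairs cannot both be links. For two disjoint pairs, the joint probability is $(1-q)^{-4}$ times the product of the probabilities. Thus $\mathrm{Var}\,N\le\E N+O(q)(\E N)^2$, and Chebyshev's inequality applies.

Part (c) follows in the same way. A vertex is unconfounded with probability $(1-q)^{n-1}\ge1/e$, and the correction factor for two vertices is $(1-q)^{-1}$.
\end{proof}

Fix $\eta\in(0,1/2)$ and let $m=\eta n$. For $\+S\subseteq\+T\subseteq(m,n-m]$, a \emph{left witness} for $(\+S,\+T)$ is an unconfounded vertex in $[1,m]$ that has a child in $\+T$ but none in $\+S$. A \emph{right witness} is an unconfounded vertex in $(n-m,n]$ that has a parent in $\+T$ but none in $\+S$.

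Condition on the bidirected edges. By Lemma~\ref{lem_comp}(c), whp there are at least $m/4$ candidates on each side. If $|\+T\setminus\+S|\ge t$ and $t\le\Lambda$, then concavity gives $1-e^{-\theta t}\ge t/(2\Lambda)$. So for a fixed pair and either side,
\begin{equation}\label{eq_wit}
\Pr(\text{no witness})\le\exp\Bigl(-\frac{mt}{8\Lambda}\,n^{-|\+S|/\Lambda}\Bigr).
\end{equation}

\begin{lem}[Witnesses]\label{lem_wit}
Fix $\eps\in(0,1-\alpha)$. Whp every pair $\+S\subseteq\+T\subseteq(m,n-m]$ with $1\le|\+S|\le(1-\alpha-\eps)\Lambda$ and $|\+T\setminus\+S|\ge|\+S|/2$ has a left and a right witness. In particular, whp no interior set has a hub.
\end{lem}

\begin{proof}
We may shrink $\+T$ until $|\+T\setminus\+S|=t=\lceil|\+S|/2\rceil$. For each $t$ there are at most $2n^{3t}$ pairs, and the bound \eqref{eq_wit} is at most $\exp(-tn^{\eps-o(1)})$. The sum over $t\ge1$ tends to zero. For the last claim, take $|\+S|=1$.
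\end{proof}

\section{Proof of Theorem~\ref{thm_size}}\label{app_size}

In this appendix $r=\lceil\sqrt{3\Lambda}\rceil$, so that $r=n^{\alpha/2+o(1)}$ and $e^{\theta r}=n^{o(1)}$. Fix a position $g$. A set $\+H\subseteq[1,g]$ is a \emph{left half} if it satisfies two conditions:
\begin{itemize}
\item It contains all children of its members that lie in $[1,g]$.
\item Every $v\in[1,g]\setminus\+H$ reaches at least $r$ vertices of $\+H$ by directed paths in $\{v\}\cup\+H$.
\end{itemize}
A \emph{right half} $\+H'\subseteq(g,n]$ is defined by the mirror image.

\begin{lem}[Joining halves]\label{lem_join}
Let $\+H$ be determined by the directed edges within $[1,g]$, and $\+H'$ by those within $(g,n]$. Suppose that whp they are a left and a right half. Then whp every observed parent of $\+T=\+H\cup\+H'$ reaches every child of $\+T$ through $\+T$.
\end{lem}

\begin{proof}
By the first condition and its mirror image, the observed parents of $\+T$ lie in $[1,g]$ and the children lie in $(g,n]$. Given the edges on both sides, each parent reaches $r$ vertices of $\+H$, and each child is reached from $r$ vertices of $\+H'$. No edge joins these two sets with probability $e^{-\theta r^2}\le n^{-3}$. There are at most $n^2$ pairs.
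\end{proof}

\begin{lem}[Existence of conduits]\label{lem_conduit}
Fix $\eps>0$ and vertices $z,w$ with $w-z\ge(2+3\alpha+8\eps)\Lambda$. Whp the set $\+T=\De(z)\cap\An(w)$ contains $z$ and $w$, and it is a conduit provided that it is plain.
\end{lem}

\begin{proof}
Let $g=(z+w)/2$, $\+H=\De(z)\cap[1,g]$, $\+H'=\An(w)\cap(g,n]$ and $h=(1+\alpha/2+\eps)\Lambda$. By \eqref{eq_start}, whp $z$ has $\eps\Lambda$ descendants within distance $(\alpha+2\eps)\Lambda$. Each of the next $h+\eps\Lambda$ vertices is at most $g$, and it has no parent among these descendants with probability at most $n^{-\eps}$. Markov's inequality gives $|\+H|\ge h$ whp. Since $ne^{-\theta h}\to0$, whp every vertex after $g$ has a parent in $\+H$. Together with the mirror image, this gives $\+T=\+H\cup\+H'$.

By Lemma~\ref{lem_join} and symmetry, it remains to show that $\+H$ is whp a left half. The first condition is clear. Fix $v\le g$, let $k=|\+H\cap[1,v)|$, and condition on a value of $\+H$ with $v\notin\+H$ and $|\+H|\ge h$. The sets of edges entering different vertices remain independent. The edges entering $z$ are unconditioned. Those entering $u\in\+H\setminus\{z\}$ are conditioned only on the increasing event that $u$ has a parent in $\+H$.

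Increasing events are positively correlated \citep{harris}. Hence each $u\in\+H$ has a parent among any given $j$ earlier vertices with probability at least $1-e^{-\theta j}$. The scan in Lemma~\ref{lem_growth}, run over the at least $h-k$ vertices of $\+H$ after $v$, shows that $v$ reaches fewer than $r$ of them with probability at most $re^{-\theta(h-k-r)}$.

Now $\E[\mathbf 1\{v\notin\+H\}e^{\theta k}]\le1$. Indeed, $k=0$ if $v\le z$, and otherwise $v\notin\+H$ has probability $e^{-\theta k}$ given the edges within $[1,v)$. Summing over $v$ bounds the failure probability by $o(1)+nre^{-\theta(h-r)}=o(1)+n^{-\eps+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_size}]
Fix $0<\eps<(1-\alpha)/20$. We use Lemmas~\ref{lem_reach} and~\ref{lem_wit} throughout.

\smallskip
\emph{Upper bound for conduits:} Apply Lemma~\ref{lem_conduit} with $z=n/2$ and $w-z=(2+3\alpha+8\eps)\Lambda$. If $\alpha>\eps$, then Lemma~\ref{lem_reach}(a) and its mirror image show that only $o(\Lambda)$ vertices of $\+T$ lie within distance $(\alpha-\eps)\Lambda$ of $z$ or $w$. Whether or not $\alpha>\eps$, we obtain $|\+T|\le(2+\alpha+11\eps)\Lambda$.

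\smallskip
\emph{Upper bound for coherent clusters:} Let $g=n/2$, and for $j\ge0$ let $\+J_j$ be the interval of length $(1-\alpha/2+(j+2)\eps)\Lambda$ that ends at $g$. For $v<\min\+J_0$, let $j(v)$ be the least $j$ such that either $v\in\+J_j$ or $|\+N(v,\+J_j)|\ge r$. Assign to $v$ the set $\De(v)\cap[1,g]$ in the first case and the set $\+N(v,\+J_{j(v)})$ in the second. The union $\+H$ of $\+J_0$ and all assigned sets is a left half.

For fixed $j\ge1$, Lemma~\ref{lem_growth} bounds the expected number of vertices with $j(v)\ge j$ by
\[
nre^{-\theta(|\+J_{j-1}|-r)}=n^{\alpha-(j+1)\eps+o(1)}.
\]
In particular, whp $j(v)\le1/\eps$ for all $v$. By Lemma~\ref{lem_reach}(a), a vertex with $j(v)=j$ contributes at most $1+4n^{j\eps}\log n$ vertices outside $\+J_0$, and it contributes none if $j=0$. Markov's inequality gives $|\+H\setminus\+J_0|\le n^{\alpha-\eps/2}=o(\Lambda)$ whp. Build $\+H'$ by the mirror image. By Lemma~\ref{lem_join}, whp $\+H\cup\+H'$ is coherent, and it has $(2-\alpha+4\eps+o(1))\Lambda$ vertices.

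\smallskip
\emph{A common obstruction:} Let $\kappa\in\{1-\alpha,1\}$, and let $\+T$ be an interior convex set with $|\+T|\le(2\kappa+\alpha-7\eps)\Lambda$. Put $k=\min\{\lfloor|\+T|/2\rfloor,(\kappa-2\eps)\Lambda\}$. Let $\+S_1$ and $\+S_2$ be the first and last $k$ vertices of $\+T$, and let $\+J$ be the interval strictly between them. We claim that for all $v\le m$,
\begin{equation}\label{eq_mid}
|\+N(v,\+J)\cap\+T|\le\min\{k,\eps\Lambda\}.
\end{equation}
If $k=\lfloor|\+T|/2\rfloor$, this holds because $|\+T\cap\+J|\le1$. Otherwise $k\ge\eps\Lambda$ and $|\+T\cap\+J|\le(\alpha-3\eps)\Lambda$. By convexity, each vertex of $\+J\setminus\+T$ has no parent in $\+S_1$ or no child in $\+S_2$. By Lemma~\ref{lem_reach}(c), $\+T$ lies in an interval of length $20\Lambda$, so part (b) allows fewer than $\eps\Lambda$ vertices of each kind. Thus $|\+J|\le(\alpha-\eps)\Lambda$, and part (a) proves \eqref{eq_mid}.

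Write $\+S(v)=\+S_2\cup(\+N(v,\+J)\cap\+T)$. Each of the sets $\+S=\+S_1$ and $\+S=\+S(v)$ satisfies
\begin{equation}\label{eq_sets}
1\le|\+S|\le\min\{2k,(\kappa-\eps)\Lambda\},\qquad|\+T\setminus\+S|\ge k.
\end{equation}
If $v$ is a left witness for $(\+S_1,\+T)$, then every vertex of $\+T$ that $v$ reaches within $\{v\}\cup\+T$ lies in $\+S(v)$. So the parent $v$ has no path through $\+T$ to any right witness for $(\+S(v),\+T)$. If both witnesses exist, then $\+T$ is not coherent.

\smallskip
\emph{Lower bound for coherent clusters:} For $\kappa=1-\alpha$, both witnesses exist by \eqref{eq_sets} and Lemma~\ref{lem_wit}. Hence every interior coherent cluster has more than $(2-\alpha-7\eps)\Lambda\ge\Lambda$ vertices. This argument does not use $q=0$.

\smallskip
\emph{Lower bound for conduits:} Let $\+T$ be an interior conduit. By Lemma~\ref{lem_reach}(c), a set of the form $\An(\+W_\ell)$ or $\De(\+Z_k)$ that meets $(m,n-m]$ contains $1$ or $n$. So $\+T=\De(\+Z)\cap\An(\+W)$ for sibling sets $\+Z$ and $\+W$ grown from some $z$ and $w$. Every vertex of $[1,m/2]$ is an ancestor of $\+T$, and so of $\+W$. Therefore $\+Z$ misses $[1,m/2]$, and in particular $z>m/2$.

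Except with probability $n^2e^{-\Omega(np)}$, every $z>m/2$ has a parent in $[1,m/4]$, and this parent has a child in $(m/4,m/2]$ that is not a parent of $z$. This child lies in $\+Z_2$. Since the sibling sets increase, $\+Z=\{z\}$. By symmetry $\+W=\{w\}$, and thus $\+T=\De(z)\cap\An(w)$ with $z,w\in(m,n-m]$.

Apply the obstruction with $\kappa=1$ to these sets. By the previous bound we need only consider $|\+T|\ge\Lambda$, so $k\ge\Lambda/3$. There are at most $n^2$ pairs $(\+S_1,\+T)$, and they do not depend on the edges leaving $[1,m]$. There are at most $n^3$ pairs $(\+S(v),\+T)$, and they do not depend on the edges entering $(n-m,n]$. For each pair that satisfies \eqref{eq_sets}, the bound \eqref{eq_wit} with $t=\Lambda/3$ is at most $\exp(-\eta n^{\eps}/24)$. So whp all required witnesses exist, and every interior conduit has more than $(2+\alpha-7\eps)\Lambda$ vertices.

Letting $\eps\to0$ completes the proof.
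\end{proof}

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

\begin{proof}[Proof of part (i)]
Choose $\omega\to\infty$ with $\omega\lambda\to0$ and $\omega\Lambda=o(n)$, and cut $\+V$ into blocks $[z,w]$ of length $\omega\Lambda$. A given block contains a confounded vertex with probability at most $\omega\lambda$. By Lemmas~\ref{lem_conduit} and~\ref{lem_reach}(c), it whp contains a plain conduit with at least $(\omega-10)\Lambda$ vertices. By Markov's inequality, whp this holds for all but a vanishing fraction of the blocks. Only $O(1)$ blocks meet $\+V\setminus\+R$.
\end{proof}

\begin{proof}[Proof of part (iii)]
The expected number of inner edges is at most $p\binom n2\sum_{j\ge1}n^{j-1}q^j=O(\mu p)$. So whp there are none, and every effect is identifiable by Lemma~\ref{lem_id}(a). Since $\mu=o(n)$, whp only $o(n)$ vertices are confounded or outside $\+R$. The other vertices form $o(n)$ intervals. Intervals are convex, and clustering any of these creates no inner edge. Hence they are invariant.
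\end{proof}

For the remaining proofs, fix $\eta\in(0,1/10)$, put $m=\eta n$, and define
\[
\+V_1=[1,m],\quad\+V_2=(m,2m],\quad\+V_3=(2m,3m],\quad\+M=[6m,n-2m],\quad\+V_4=(n-m,n].
\]
Implicit constants may depend on $\eta$. Every non-empty $\+T\subseteq\+R$ has a child, because $\max\+T$ is not a leaf. We call the smallest one the \emph{first child} of $\+T$.

\begin{lem}[Long clusters]\label{lem_long}
Let $\mu\to\infty$. With probability at least $1-8\eta-o(1)$, no certified cluster in $\+R$ meets both $[1,3m]$ and $\+M$. If $\mu p\to\infty$, the same holds for invariant clusters.
\end{lem}

\begin{proof}
With the stated probability, some treatment lies in $\+M$. By Lemma~\ref{lem_reach}(c), a convex $\+T\subseteq\+R$ that meets both sets then contains $[4m,5m]$ and satisfies $\max\+T\le n-2m+5\Lambda$. Its first child $c$ lies before $\+V_4$. By Lemma~\ref{lem_comp}(b), whp $\Omega(\mu)$ links join $[4m,5m]$ to $\+V_4$. Any two of them show that $\+T$ is not plain and has no hub, so $\+T$ is not certified.

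If $\mu p\to\infty$, then whp there is an edge $x\to b$ between the ends of two of these links in $\+V_4$. No inner edge leaves $x$ in $\cG$, so the effect of $x$ on $\{b,c\}$ is identifiable. In $\cG'$ we have $x\to b$, $x\leftrightarrow T\leftrightarrow b$ and $T\to c$. By Lemma~\ref{lem_id}(b), the effect is not identifiable there.
\end{proof}

Call $\+T\subseteq\+R$ \emph{eligible} if it is invariant, $|\+T|\ge2$ and $\min\+T>3m$. Fix $y\in\+M$. We will show that whp $y$ lies in no eligible cluster in part (iv), and in no eligible certified cluster in part (ii). By Markov's inequality and Lemma~\ref{lem_long}, the relative reduction is then at most $8\eta+o(1)$ with probability at least $1-8\eta-o(1)$. This suffices, because $\eta$ is arbitrary.

An \emph{obstacle} is a pair $(u,u')$ of vertices greater than $3m$ such that, for some $v\in\+V_3$, the set $\{v,u\}$ is a link, the edge $v\to u'$ is present, and the edge $v\to u$ is absent. A set contains the obstacle if it contains both $u$ and $u'$.

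\begin{lem}[Obstacles]\label{lem_obs}\
\begin{enumerate}[label=\rm(\alph*)]
\item An eligible cluster contains no obstacle.
\item Let $\+S\subseteq(3m,n]$ be determined by the directed edges within $(3m,n]$, with $|\+S|\ge2$. Given these edges, $\+S$ contains no obstacle with probability $O(1/\nu+q)$, where $\nu=nq|\+S|\min\{1,p|\+S|\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that $u,u'\in\+T$, and let $c$ be a child of $\+T$. No inner edge leaves $v$ in $\cG$, whereas $\cG'$ contains $v\to T$, $v\leftrightarrow T$ and $T\to c$. By Lemma~\ref{lem_id}, the effect of $v$ on $c$ is identifiable in $\cG$ but not in $\cG'$.

(b) Except with probability $O(1/\nu+q)$, at least $m|\+S|q/20$ links join $\+V_3$ to $\+S$. Each of them independently yields an obstacle in $\+S$ with probability $(1-p)(1-(1-p)^{|\+S|-1})=\Omega(\min\{1,p|\+S|\})$. All of them fail with probability $e^{-\Omega(\nu)}$.
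\end{proof}

Assume now that $\lambda\to\infty$, and let $\+I=[y-20\Lambda,y+20\Lambda]$. By Lemma~\ref{lem_obs}(b), whp both $[y-6\Lambda,y-5\Lambda]$ and $[y+5\Lambda,y+6\Lambda]$ contain obstacles. By Lemmas~\ref{lem_obs}(a) and~\ref{lem_reach}(c), every eligible cluster containing $y$ then lies in $[y-11\Lambda,y+11\Lambda]$, and its first child lies in $\+I$.

For $c\in\+I$, define
\[
\+A(c)=\{a\in\+I\cap\An(c):\ a<c\text{ and }\De(a)\cap[a,c)\text{ contains no obstacle}\},
\]
and let $\+B(c)$ be the union of the c-components that meet $\+A(c)\cup\{c\}$. If $c$ is the first child of $\+T$, then $\De(a)\cap[a,c)\subseteq\+T$ for every $a\in\+T$. For an eligible cluster containing $y$, this gives
\begin{equation}\label{eq_key}
\+T\cap\An(c)\subseteq\+A(c).
\end{equation}
The right-hand side depends on $\+T$ only through $c$. This lets us treat all clusters by a union bound over polynomially many events.

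\begin{lem}[Ancestors of the first child]\label{lem_small}
If $\lambda\to\infty$, then whp $\max_{c\in\+I}|\+B(c)|=o(\Lambda)$. If moreover $\alpha>1/2$ and $\mu p\to\infty$, then whp this maximum is at most $n^{\alpha-\gamma}$, where $\gamma=(2\alpha-1)/10$.
\end{lem}

\begin{proof}
Given $h$, call $a\in\+I$ \emph{slow} if $\De(a)\cap[a,a+h]$ contains no obstacle. Every member of $\+A(c)$ is slow or is an ancestor of $c$ in $[c-h,c)$.

For the first claim, take $h=(\alpha+2\eps)\Lambda$. By \eqref{eq_start} and Lemma~\ref{lem_obs}(b), where $\nu\ge\eps\lambda$, a vertex is slow with probability $o(1)$. So whp $o(\Lambda)$ vertices are slow. By the mirror image of Lemma~\ref{lem_reach}(a), every $c$ has $o(\Lambda)$ ancestors within distance $\max\{\alpha-\eps,0\}\Lambda$. Hence $\max_c|\+A(c)|\le(3\eps+o(1))\Lambda$ whp, for every fixed $\eps>0$. The Cauchy--Schwarz inequality gives
\[
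|\+B(c)|^2\le(|\+A(c)|+1)\sum_{a\in\+I}|\+K(a)|^2 .
\]
The sum has mean $O(\Lambda)$ by Lemma~\ref{lem_comp}(a), so $\max_c|\+B(c)|/\Lambda\to0$ in probability.

For the second claim, take $h=(\alpha-2\gamma)\Lambda$. By Lemma~\ref{lem_growth}, $a$ has fewer than $n^{\alpha-4\gamma}$ descendants in $(a,a+h]$ with probability at most $n^{-2\gamma+o(1)}$. Otherwise, since $nq\ge n^{\alpha-1-o(1)}$, Lemma~\ref{lem_obs}(b) applies with
\[
\nu\ge nq\cdot p\cdot n^{2\alpha-8\gamma}\ge n^{2\gamma-o(1)} .
\]
The expected number of slow vertices is thus at most $n^{\alpha-2\gamma+o(1)}$. Whp every $c$ has at most $4n^{\alpha-2\gamma}\log n$ ancestors in $[c-h,c)$, and every c-component has $O(\log n)$ vertices. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $\+T\ni y$ be eligible and coherent, with first child $c$. By Theorem~\ref{thm_size}, $|\+T|\ge\Lambda$. By \eqref{eq_key} and Lemma~\ref{lem_small}, the non-empty set $\+S=\+T\cap\An(c)$ has $o(\Lambda)$ vertices. Lemma~\ref{lem_wit} gives a left witness for $(\+S,\+T)$. It is a parent of $\+T$ with no path to $c$ through $\+T$, a contradiction.
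\end{proof}

For part (iv), a missing path is not enough, and we must exhibit an effect that loses identifiability. Call $b$ a \emph{bow head} if there is a link $\{x,b\}\subseteq\+V_1$ with $x\to b$.

\begin{lem}[Bypassing paths]\label{lem_path}
Under the assumptions of part (iv), whp the following holds for all $c,t\in\+I$ and $c'\in\{c\}\cup\+V_4$. There is a directed path $\pi$ from a bow head to a parent of $t$, with all vertices after the first in $\+V_2$, such that no vertex of $\pi$ belongs to or has a child in
\[
\+F=(\+B(c)\cup\{c'\})\setminus\{t\}.
\]
\end{lem}

\begin{proof}
Divide $\+V_2$ into $k=\lceil1/(1-\alpha)\rceil$ equal intervals, called layers. Reveal all bidirected edges, the directed edges that start after $2m$, and the directed edge, if any, within each link in $\+V_1$. This determines the bow heads and all sets $\+B(c)$. By Lemma~\ref{lem_comp}, whp each layer has $\Omega(n)$ unconfounded vertices and $\+V_1$ contains $\Omega(\mu)$ links. So whp there are $\Omega(\mu p)$ bow heads. Assume these facts and the conclusions of Lemma~\ref{lem_small}.

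Fix $c,t,c'$. The set $\+F$ contains no bow head and no unconfounded vertex of $\+V_2$. The edges examined below are therefore distinct and not yet revealed. It suffices to find $\pi$ with probability $1-o(n^{-3})$.

\smallskip
\emph{The first vertex:} We need a bow head $b$ without a child in $\+F$. If $\alpha\le1/2$, then $\mu\ge n^{1/2+\delta}$ for a fixed $\delta>0$. This is assumed for $\alpha=1/2$ and follows from $\lambda\to\infty$ for $\alpha<1/2$. There are then at least $n^{\delta-o(1)}$ bow heads, and each succeeds independently with probability at least $e^{-\theta|\+F|}=n^{-o(1)}$. If $\alpha>1/2$, then each bow head fails independently with probability at most $p|\+F|\le n^{-\gamma+o(1)}$, and their number tends to infinity. In both cases, all of them fail with probability $o(n^{-3})$.

\smallskip
\emph{The rest of the path:} Call a vertex of $\+V_2$ \emph{free} if it is unconfounded and has no child in $\+F$. Let $\+L_0=\{b\}$, and let $\+L_j$ consist of the free vertices of layer $j$ that have a parent in $\+L_{j-1}$. Given $\+L_{j-1}$, the size of $\+L_j$ is a sum of independent indicators with mean at least $n^{1-o(1)}\min\{1,p|\+L_{j-1}|\}$. By the Chernoff bound and induction,
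\[
|\+L_j|\ge n^{\min\{1,\,j(1-\alpha)\}-o(1)}\qquad(1\le j\le k),
\]
except with probability $\exp(-n^{1-\alpha-o(1)})$. Since $|\+L_k|\ge n^{1-o(1)}$, the probability that $t$ has no parent in $\+L_k$ satisfies the same bound.
\end{proof}

\begin{proof}[Proof of part (iv)]
Assume the events above, and suppose that $\+T\ni y$ is eligible, with first child $c$. For a child $c'$ of $\+T$, let $\+D$ consist of $c'$ and all vertices that reach $c'$ by a directed path on which every edge is inner or starts in $\+T$. Until such a path first meets $\+T\cup\{c'\}$, it stays within one c-component. We choose $c'$ and $t\in\+T$ so that
\begin{equation}\label{eq_D}
\+D\subseteq\+F=(\+B(c)\cup\{c'\})\setminus\{t\}.
\end{equation}
\begin{itemize}
\item Suppose that some $t\in\+T$ is not an ancestor of $c$. Take $c'=c$, so that $t\notin\+D$. Every vertex of $\+D$ shares a c-component with a member of $(\+T\cap\An(c))\cup\{c\}$. Thus \eqref{eq_key} gives $\+D\subseteq\+B(c)$.
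\item Otherwise $\+T\subseteq\+A(c)$ by \eqref{eq_key}. Take $t=\max\+T$, and let $c'\in\+V_4$ be a right witness for $(\{t\},\+T)$, which exists by Lemma~\ref{lem_wit}. As $c'$ is unconfounded, $\+D\subseteq\+B(c)\cup\{c'\}$. Moreover, no inner edge enters $c'$, so the last edge of each path in the definition of $\+D$ starts in $\+T$. A path from $t=\max\+T$ would therefore be the single edge $t\to c'$, which is absent. Hence $t\notin\+D$.
\end{itemize}

Take $\pi$ from Lemma~\ref{lem_path}. Let $b$ be its first vertex and $\{x,b\}$ the corresponding link. Consider the effect of
\[
\+X=\+V\setminus(\+T\cup\+D\cup\pi)\qquad\text{on}\qquad\+Y=\{c'\}.
\]
These sets are disjoint and lie outside $\+T$.

\smallskip
\emph{The original graph:} By the definition of $\+D$, no edge enters $\+D$ from $\+T\setminus\+D$. By \eqref{eq_D}, none enters it from $\pi$. Hence $\+D$ is exactly the set of ancestors of $c'$ after deleting $\+X$. Again by its definition, no inner edge enters $\+D$ from outside. The effect is identifiable by Lemma~\ref{lem_id}(a).

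\smallskip
\emph{The clustered graph:} The c-component $\{x,b\}$ lies in $\+V_1$, so $x$ belongs to neither $\+T$ nor $\+F$. It is also not on $\pi$, and thus $x\in\+X$. The path $\pi$, continued to $T$ and then to $c'$, avoids $\+X$. So $b$ is an ancestor of $c'$ after deleting $\+X$. Since $x\to b$ and $x\leftrightarrow b$, the effect is not identifiable by Lemma~\ref{lem_id}(b).

This contradicts the invariance of $\+T$.
\end{proof}

\section{Proof of Theorem~\ref{thm_crit}}\label{app_crit}

\begin{proof}
Keep the notation $\eta$, $m$ and $\+M$ of Appendix~\ref{app_main}, and fix a small $\eps>0$. Here $\Lambda=n^{o(1)}$. If $v-u>2\eps\Lambda$, then \eqref{eq_start} and the edges entering $v$ give
\begin{equation}\label{eq_local}
\Pr(u\notin\An(v))\le n^{-\eps+o(1)}.
\end{equation}

\smallskip
\emph{Gaps:} For $y\in\+M$, let $a\le y<b$ be the nearest confounded vertices on either side, and call $b-a$ the gap of $y$. For fixed $x,x'>0$, the interval $[y-x\Lambda,y+x'\Lambda]$ is entirely unconfounded with probability
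\[
(1-q)^{(1+o(1))(x+x')\Lambda n}\to e^{-\lambda_0(x+x')}.
\]
So $(y-a)/\Lambda$ and $(b-y)/\Lambda$ converge to independent exponential variables with rate $\lambda_0$. The same computation shows that the gaps of two vertices at distance much larger than $\Lambda$ are asymptotically independent. By Chebyshev's inequality, the fraction of $\+M$ with gap at least $x\Lambda$ converges in probability to $f(x)=(1+\lambda_0x)e^{-\lambda_0x}$. A union bound also shows that whp all gaps are $O(\Lambda\log n)$.

\smallskip
\emph{Lower bound:} For consecutive confounded vertices with $b-a\ge(2+9\eps)\Lambda$, select the set $\De(a+1)\cap\An(b-1)$ if it is a conduit. The selected sets are plain and pairwise disjoint, and there are $o(n)$ of them. Condition on the bidirected edges. By Lemma~\ref{lem_conduit} and \eqref{eq_local}, a vertex in such a gap at distance at least $3\eps\Lambda$ from both ends is covered with probability $1-o(1)$.

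The vertex $y$ is within $3\eps\Lambda$ of an end with probability $O(\eps)$. Discarding the selected sets that meet $\+V\setminus\+R$ loses $O(\Lambda\log n)$ vertices. Thus $\rcon$ is at least $(1-8\eta)f(2+9\eps)$, up to an error with mean $O(\eps)+o(1)$.

\smallskip
\emph{Upper bound:} By Lemma~\ref{lem_long}, apart from an event of probability $8\eta+o(1)$, it suffices to consider eligible certified clusters $\+T\ni y$. By Lemma~\ref{lem_obs}(b), a fixed interval of length $\Lambda\log n$ in $(3m,n]$ whp contains an obstacle. As in Appendix~\ref{app_main}, whp every such $\+T$ therefore lies in $\+I'=[y-2\Lambda\log n,y+2\Lambda\log n]$.

By Lemma~\ref{lem_wit}, $\+T$ has no hub, so it is plain. Whp no bidirected edge has both ends in $\+I'$, so $\+T$ contains neither $a$ nor $b$. By \eqref{eq_local} and $|\+I'|=n^{o(1)}$, whp any two vertices of $\+I'$ at distance more than $2\eps\Lambda$ are joined by a directed path. If $y$ is more than $2\eps\Lambda$ from both $a$ and $b$, then convexity gives $\+T\subseteq[a-2\eps\Lambda,b+2\eps\Lambda]$. Theorem~\ref{thm_size} gives $|\+T|\ge(2-\eps)\Lambda$, so the gap of $y$ is at least $(2-6\eps)\Lambda$. Thus $\rcert$ is at most $f(2-6\eps)+8\eta$, up to an error with mean $O(\eps)+o(1)$.

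\smallskip
Letting $\eps$ and $\eta$ tend to zero shows that both quantities converge in probability to $f(2)$.
\end{proof}

\end{document}
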